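\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A short convergence proof for sequential sum-of-squares programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex sum-of-squares problems can be solved by a sequence of convex linearizations with a line search. Cunis and Legat proved that this method converges locally, for conic problems in Banach spaces, under strong regularity. We give a short proof of their theorem from a single contraction on the ball whose radius is the current primal error. No implicit function theorem is used, and the line search is shown to return the full step.
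\end{abstract}

\section{Introduction}
A decomposition into squares certifies that a polynomial is nonnegative, and such certificates can be computed by semidefinite programming \cite{Parrilo2003,Lasserre2001}. In systems theory they serve to estimate regions of attraction and to design controllers \cite{Topcu2008,Jarvis2003}. These tasks involve products of unknown polynomials, so the resulting problems are not convex.

Cunis and Legat \cite{CL} treat such problems by linearizing the constraint, solving the convex problem obtained, and searching along the step with the Lagrangian as merit function. Their main result \cite[Theorem~2]{CL} is local linear convergence for convex cones in Banach spaces. Its proof has three lemmas and two propositions, and it rests on a version \cite[Theorem~8.8]{Dontchev2021} of Robinson's implicit function theorem \cite{Robinson1980}.

The related results known to us concern full steps. Tran Dinh and Diehl \cite{Dinh2010} proved convergence in Euclidean space. A second proof in that setting \cite{Dinh2011} estimates a residual by means of second derivatives and takes a primal-dual solution of the convex problem as given. The later results \cite[Proposition~2]{CK} and \cite[Theorem~2]{OC} cover wider classes of Newton-type methods, again by quoting an implicit function theorem.

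In this paper, we prove the theorem of \cite{CL} in its full generality, including the line search and unique solvability of the convex problems. The argument is simpler in two respects. First, we do not construct a Lipschitz continuous solution map. We apply the contraction principle once, on the ball whose radius is the current primal error. The inequality that makes this ball invariant is then the convergence estimate itself. Second, no damped steps have to be analyzed. The line search rewards the step length with a fixed weight, whereas the slope of the merit function tends to zero with the error. Near a solution it therefore returns the full step. As a by-product, we need less smoothness and obtain a rate that does not depend on the weight.

The tools are classical. The fixed-point form of a perturbed generalized equation is due to Robinson \cite{Robinson1980}, our residual is that of \cite[Eq.~(16)]{Dinh2011}, and fixed points in balls that shrink with the error occur in Dontchev's analysis of Newton's method \cite{Dontchev1996}. We pass from local to global uniqueness by convexity, as in \cite[Lemmas~1 and~3]{CL}, and prove this step again below.

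Section~\ref{sec:prelim} collects definitions. Sections~\ref{sec:problem} and~\ref{sec:method} recall the problem and the method of \cite{CL}. The proof is in Section~\ref{sec:analysis}, and Section~\ref{sec:examples} tests the statement on two examples.

\paragraph*{Notation}
All spaces are real Banach spaces. We write $Z^*$ for the dual of $Z$, $\langle\cdot,\cdot\rangle$ for the pairing, and $A^*$ for the adjoint of a bounded linear operator $A$. We regard $Z$ as a subspace of $Z^{**}$. The Fr\'echet derivative of $g$ is $\nabla g$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Cones \& Normals}
Let $K\subset Z$ be a convex cone. Its dual cone $K^*$ consists of all $w\in Z^*$ that are nonnegative on $K$. Its normal cone at $z\in K$ is
\begin{align*}
 N_K(z)=\{w\in Z^* \mid \langle w,z'-z\rangle\le 0 \text{ for all } z'\in K\},
\end{align*}
and $N_K(z)=\varnothing$ for $z\notin K$. Testing with $z'=0$ and $z'=2z$ gives
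\begin{align}
 \label{eq:normal}
 w+N_K(z)\ni 0 \iff z\in K,\; w\in K^*,\; \langle w,z\rangle=0 .
\end{align}
If $K$ is closed, then $(K^*)^*\cap Z=K$ by the separation theorem.

\subsection{Regularity \& Contractions}
\begin{definition}
 \label{def:regular}
 A mapping $F:Z\rightrightarrows W$ is \emph{strongly regular} at $z_0$ for $0$ with constant $\gamma\ge0$ if, for each $\gamma'>\gamma$, there are neighbourhoods $U$ of $0$ and $V$ of $z_0$ and a $\gamma'$-Lipschitz function $\sigma:U\to V$ such that $\sigma(0)=z_0$ and
 \begin{align*}
  \delta\in F(z)\iff z=\sigma(\delta)
 \end{align*}
 for all $\delta\in U$ and $z\in V$.
\end{definition}

This is the notion used in \cite{CL}. The quantifier over $\gamma'$ spells out the upper limit by which Lipschitz constants are defined there.

We use Banach's contraction principle in its basic form: a mapping of a closed ball into itself with Lipschitz constant less than one has exactly one fixed point.

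\section{Nonlinear Conic Optimization}
\label{sec:problem}
Let $f\in X^*$, let $g:X\to Y$ be Fr\'echet differentiable, and let $C\subset X$ and $D\subset Y$ be convex cones. We take $D$ to be closed, as is implicit in \cite{CL}, where $D$ is identified with its second dual cone. The problem is
\begin{align}
 \label{eq:problem}
 \min_{\xi\in C}\;\langle f,\xi\rangle\quad\text{s.t. } g(\xi)\in D,
\end{align}
with Lagrangian $L(\xi,l)=\langle f,\xi\rangle-\langle l,g(\xi)\rangle$. Sum-of-squares problems arise when the spaces and cones are built from $\mathbb R_d[x]$, the polynomials of degree at most $d$, and the cone $\Sigma_d[x]$ of sums of squares among them.

Primal-dual pairs are written $\vartheta=(\xi,l)\in\mathcal T=X\times Y^*$. We allow any norm on $\mathcal T$ that is equivalent to $\|\xi\|+\|l\|$ and, as in \cite{CL}, satisfies $\|\xi\|\le\|\vartheta\|$. The dual norm then satisfies $\|(s,0)\|\le\|s\|$ for $s\in X^*$. With $N=N_{C\times D^*}$, the Karush--Kuhn--Tucker (KKT) points of \eqref{eq:problem} are the solutions of
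\begin{align*}
 \big(f-\nabla g(\xi)^*l,\;g(\xi)\big)+N(\vartheta)\ni0 .
\end{align*}
They form the set $\Theta\subset\mathcal T$.

\section{Sequential Programming}
\label{sec:method}
Fix a weight $\eta>0$. Given $\vartheta^k=(\xi^k,l^k)$, put $A=\nabla g(\xi^k)$ and $b=A\xi^k-g(\xi^k)$. One iteration of \cite{CL} has three steps.
\begin{enumerate}
 \item Find optimal solutions $\xi_+$ and $l_+$ of the linearized problem and its dual,
 \begin{subequations}
 \label{eq:convex}
 \begin{align}
  &\min_{\xi\in C}\;\langle f,\xi\rangle &&\text{s.t. } A\xi-b\in D,\\
  &\max_{l\in D^*}\;\langle l,b\rangle &&\text{s.t. } f-A^*l\in C^*,
 \end{align}
 \end{subequations}
 and write $\vartheta_+=(\xi_+,l_+)$.
 \item With $\xi(r)=\xi^k+r(\xi_+-\xi^k)$ and $\psi(r)=L(\xi(r),l_+)$, find a solution $\hat r$ of
 \begin{align}
  \label{eq:search}
  \min_{0<r\le1}\;\psi(r)-\eta r .
 \end{align}
 \item Put $\vartheta^{k+1}=\vartheta^k+\hat r(\vartheta_+-\vartheta^k)$.
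\end{enumerate}
The KKT points of \eqref{eq:convex} form the set
\begin{align*}
 H(\xi^k)=\{\vartheta\in\mathcal T\mid\hat\varphi(\vartheta,\xi^k)+N(\vartheta)\ni0\},
\end{align*}
where $\hat\varphi(\vartheta,\xi^k)=(f-A^*l,\;A\xi-b)$. In particular, $(\xi,l)\in\Theta$ if and only if $(\xi,l)\in H(\xi)$.

\section{Theoretical Analysis}
\label{sec:analysis}
We first record weak duality in the form in which it is needed.

\begin{lemma}
 \label{lem:gap}
 The set $H(\xi^k)$ is convex. If it is nonempty, it is the set of all pairs of optimal solutions of \eqref{eq:convex}.
\end{lemma}
\begin{proof}
 The duality gap
 \begin{align*}
  \langle f,\xi\rangle-\langle l,b\rangle=\langle f-A^*l,\xi\rangle+\langle l,A\xi-b\rangle
 \end{align*}
 is linear in $(\xi,l)$, and it is nonnegative on the convex set of feasible pairs. By \eqref{eq:normal} and closedness of $D$, the set $H(\xi^k)$ consists of the feasible pairs with gap zero. Hence it is convex and, if nonempty, consists of the feasible pairs that minimize the gap. These are the optimal pairs.
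\end{proof}

Now fix $\vartheta_0=(\xi_0,l_0)\in\Theta$. We impose two conditions at this point.

\begin{assumption}
 \label{ass:regular}
 The mapping $L_0=\hat\varphi(\cdot,\xi_0)+N$ is strongly regular at $\vartheta_0$ for $0$ with constant $\gamma$.
\end{assumption}

\begin{assumption}
 \label{ass:smooth}
 The derivative $\nabla g$ is continuous at $\xi_0$, and $\kappa\ge0$ satisfies
 \begin{align*}
  \limsup_{\xi\to\xi_0}\frac{\|\nabla g(\xi)^*l_0-\nabla g(\xi_0)^*l_0\|}{\|\xi-\xi_0\|}\le\kappa .
 \end{align*}
\end{assumption}

The first is \cite[Assumption~2]{CL}. The second follows from \cite[Assumption~3]{CL}, which requires $\nabla g$ to be Lipschitz continuous around $\xi_0$ and $\nabla g(\xi)^*l$ to have Lipschitz constant $\kappa$ in $\xi$ around $\vartheta_0$. Thus the next result contains \cite[Theorem~2]{CL}, which asserts $\|\vartheta^{k+1}-\vartheta_0\|\le\alpha\|\vartheta^k-\vartheta_0\|$ locally for some $\alpha\in(0,1)$ when $\gamma\kappa<1$.

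\begin{theorem}
 \label{thm:main}
 Let Assumptions~\ref{ass:regular} and~\ref{ass:smooth} hold, and let $\gamma\kappa<\alpha<1$. There is $\rho>0$ such that, for every $\vartheta^k\in\mathcal T$ with $\|\xi^k-\xi_0\|\le\rho$, the problems \eqref{eq:convex} and \eqref{eq:search} have unique solutions, $\hat r=1$, and
 \begin{align}
  \label{eq:rate}
  \|\vartheta^{k+1}-\vartheta_0\|\le\alpha\|\xi^k-\xi_0\|\le\alpha\|\vartheta^k-\vartheta_0\| .
 \end{align}
\end{theorem}
\begin{proof}
 Choose $\gamma'>\gamma$ with $\gamma'\kappa<\alpha$, and take $\sigma:U\to V$ for $L_0$ from Definition~\ref{def:regular}. Let $t>0$ and $\|\xi^k-\xi_0\|\le t$, and let $B_t\subset\mathcal T$ be the closed ball of radius $t$ about $\vartheta_0$. The symbols $o$ and $O$ refer to $t\to0$ and are uniform in $\xi^k$ and in $\vartheta\in B_t$.

 \emph{The residual.} Put
 \begin{align*}
  E&=\nabla g(\xi^k)-\nabla g(\xi_0),\\
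  e&=g(\xi_0)+\nabla g(\xi_0)(\xi^k-\xi_0)-g(\xi^k).
 \end{align*}
 Differentiability gives $\|e\|=o(t)$, and Assumption~\ref{ass:smooth} gives $\|E\|=o(1)$ and $\|E^*l_0\|\le\kappa t+o(t)$. Therefore the affine mapping
 \begin{align*}
  \Delta(\vartheta)&=\hat\varphi(\vartheta,\xi_0)-\hat\varphi(\vartheta,\xi^k)\\
  &=(E^*l_0,\,0)+\big(E^*(l-l_0),\;e-E(\xi-\xi^k)\big)
 \end{align*}
 has Lipschitz constant $o(1)$, and $\|\Delta(\vartheta)\|\le\kappa t+o(t)$ on $B_t$.

 \emph{The convex problems.} For small $t$ we have $B_t\subset V$ and $\Delta(B_t)\subset U$. Then $T=\sigma\circ\Delta$ is defined on $B_t$, and for $\vartheta\in B_t$,
 \begin{align*}
  \vartheta\in H(\xi^k)\iff\Delta(\vartheta)\in L_0(\vartheta)\iff\vartheta=T(\vartheta).
 \end{align*}
 The mapping $T$ has Lipschitz constant $o(1)$. Since $\sigma(0)=\vartheta_0$, it also satisfies
 \begin{align}
  \label{eq:ball}
  \|T(\vartheta)-\vartheta_0\|\le\gamma'\kappa t+o(t)\le\alpha t
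 \end{align}
 on $B_t$ for small $t$. By the contraction principle, $H(\xi^k)$ meets $B_t$ in exactly one point. By \eqref{eq:ball}, that point lies in $B_{\alpha t}$, hence in the interior of $B_t$. The convex set $H(\xi^k)$ has no other point, since the segment joining the two would contain further points of $B_t$. By Lemma~\ref{lem:gap}, the optimal pair $\vartheta_+$ exists, is unique, and lies in $B_{\alpha t}$.

 \emph{The line search.} For $0\le r\le1$ we have $\|\xi(r)-\xi_0\|\le t$, so $\nabla g(\xi(r))^*l_+$ is bounded. As $\|\xi_+-\xi^k\|\le2t$,
 \begin{align*}
  \psi'(r)=\langle f-\nabla g(\xi(r))^*l_+,\;\xi_+-\xi^k\rangle=O(t)
 \end{align*}
 uniformly in $r$. For small $t$, the function $\psi(r)-\eta r$ is thus strictly decreasing, so $\hat r=1$ and $\vartheta^{k+1}=\vartheta_+\in B_{\alpha t}$.

 Let $\rho>0$ be such that all of this holds for $0<t\le\rho$. To obtain \eqref{eq:rate}, take $t=\|\xi^k-\xi_0\|$, or let $t\to0$ if $\xi^k=\xi_0$.
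\end{proof}

By \eqref{eq:rate}, the next iterate again satisfies $\|\xi^{k+1}-\xi_0\|\le\rho$. The whole sequence is therefore well defined and converges linearly to $\vartheta_0$, whatever the initial multiplier.

The statement in \cite{CL} asks that $\vartheta^k$ be close to $\Theta$. As in the proof given there, $\vartheta_0$ must be understood as the KKT point to which $\vartheta^k$ is close (see Section~\ref{sec:heron}). Theorem~\ref{thm:main} covers this formulation as well. A KKT point within distance $\rho$ of $\vartheta_0$ is its own successor, so it equals $\vartheta_0$ by \eqref{eq:rate}. If the assumptions hold at every point of $\Theta$, the open balls of respective radii $\rho/2$ thus form a neighbourhood of $\Theta$ on which \eqref{eq:rate} holds, with a common $\alpha$, for the KKT point nearest to $\vartheta^k$.

In \cite[Proposition~2]{CL}, the step length is bounded below by a number $\omega$ of size $\eta/\kappa$. That argument determines the sign of $\psi'(0)$ by duality, which uses $\xi^k\in C$, and it leads to the factor $1-\omega(1-\gamma\kappa)$. This factor tends to one as $\eta\to0$. Our proof needs neither the sign nor $\xi^k\in C$, and $\eta$ affects only the radius $\rho$.

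\section{Examples}
\label{sec:examples}
The following examples show the limits of the statement and play no part in its proof. Products of spaces carry the Euclidean product norm.

\subsection{A scalar equation}
\label{sec:heron}
Let $X=Y=C=\mathbb R$, $D=\{0\}$, $f=0$, and $g(\xi)=\xi^2-1$. Then $\Theta=\{(1,0),(-1,0)\}$, and the assumptions hold at both points with $\gamma=1/2$ and $\kappa=0$. Both points are fixed by the iteration, so closeness to $\Theta$ cannot give \eqref{eq:rate} for an arbitrarily prescribed $\vartheta_0$. Moreover,
\begin{align*}
 \xi^{k+1}-1=\frac{(\xi^k-1)^2}{2\xi^k}
\end{align*}
for $\xi^k\neq0$. Hence Theorem~\ref{thm:main} does not extend to $\alpha=\gamma\kappa$.

\subsection{A sum-of-squares problem}
For $0<c<1$, consider
\begin{align*}
 \min_{(u,v)\in\mathbb R^2}\;v\quad\text{s.t. } x^2+2ux+v-cu^2\in\Sigma_2[x].
\end{align*}
Give $q=q_0+2q_1x+q_2x^2$ the norm $M(q_0^2+q_1^2+q_2^2)^{1/2}$, where $M>0$, and let $\mathrm{ev}_w$ denote evaluation at $x=w$. The pair $\xi_0=0$, $l_0=\mathrm{ev}_0$ is a KKT point. Since $\nabla g(\xi)^*l_0=(-2cu,1)$, we can take $\kappa=2c$.

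For small $\delta=(a,q)\in\mathbb R^2\times\mathbb R_2[x]$, the inclusion $\delta\in L_0(\vartheta)$ is the KKT system for minimizing $(1-a_2)v-a_1u$ subject to $x^2+2ux+v-q\in\Sigma_2[x]$. With $w=a_1/(2-2a_2)$, its only solution is
\begin{gather*}
 u=q_1+(1-q_2)w,\qquad v=q_0+(1-q_2)w^2,\\
 l=(1-a_2)\,\mathrm{ev}_{-w}.
\end{gather*}
The derivative of this smooth solution at $\delta=0$ consists of the term $a_1/2$ in $u$ and an operator of norm $1/M$. We can thus take $\gamma=1/2+1/M$, so that $\gamma\kappa=c(1+2/M)<1$ for large $M$.

The linearized constraint reads $v\ge u^2+2cu^ku-c(u^k)^2$, which gives $u_+=-cu^k$. Starting from $\vartheta^k=((u^k,0),l_0)$ with small $u^k\ne0$, we see that no factor below $c$ is possible. As $M$ can be arbitrarily large, the bound $\gamma\kappa$ in Theorem~\ref{thm:main} cannot be replaced by a smaller multiple of it.

\section{Conclusions}
Local convergence of sequential sum-of-squares programming follows from inequality \eqref{eq:ball}. It makes the ball invariant, which gives a solution of the convex problems. It places that solution in the interior, which gives uniqueness by convexity. It is also the rate estimate, because the line search returns the full step. Any benefit of the line search must therefore arise away from the solution, and this global behaviour is not addressed here.

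\end{document}
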